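\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\om}{\textsc{om}}
\newcommand{\sgd}{\textsc{sgd}}
\newcommand{\full}{\theta_{\mathrm{full}}}
\DeclareMathOperator{\rank}{rank}

\title{Unlearning by Oracle Matching:\\ A Short Proof of the Separation from SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oracle matching removes training examples from a model by fine-tuning it to reproduce the predictions of a model trained without them. Georgiev et al.\ support this method with a separation theorem for ridge regression: the mean squared error of stochastic oracle matching decays exponentially, while that of stochastic gradient descent (\sgd) on the retained data is $\Omega(1/t^2)$, even if the step size is tuned to the horizon $t$. We give a short, self-contained proof in which both bounds come from expanding one square. For the lower bound, we replace the second moment of the stochastic gradient by its minimum over all parameters, and observe that the reciprocal of the error then grows by at most a constant per step. This yields the stronger bound $\Omega(1/t)$, with an explicit constant, for every step-size schedule in the original range. We also determine exactly the degenerate instances that the original statement needs to exclude.
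\end{abstract}

\section{Introduction}
\label{sec:intro}

In machine unlearning, we are given a model trained on a dataset $S$ and asked to make it behave as though a ``forget set'' $S_F\subset S$ had never been there. For a strongly convex objective the request has a precise target: the minimizer $\theta_*$ of the objective on the ``retain set'' $S_R=S\setminus S_F$. Unlearning methods can then be compared by how quickly they approach $\theta_*$.

Georgiev et al.~\cite{GRP24} make this comparison for ridge regression. One method runs \sgd{} on the retain set. The other, \emph{oracle matching} (\om), runs stochastic gradient steps that fit the predictions of $\theta_*$ on all of $S$. Their main theorem \cite[Theorem 2]{GRP24} says that \om{} converges exponentially fast, while the mean squared error of \sgd{} after $t$ steps is $\Omega(1/t^2)$.

Most of their proof is spent making the lower bound uniform in the step size. It compares stochastic gradients at the iterate with those at $\theta_*$, unrolls the resulting recursion, and converts the outcome into an exponential. It then differentiates in the step size and estimates the solution of a transcendental stationarity equation. The upper bound is quoted from a general convergence theorem.

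\paragraph{This work.}
We prove the theorem without these steps and without quoting any convergence result. Two observations do the work:
\begin{enumerate}
\item \textbf{A floor on the gradients.} Unless the per-example losses share a minimizer, the second moment of the stochastic gradient is at least some $m>0$ at \emph{every} parameter. No comparison between the iterate's gradients and those at $\theta_*$ is needed.
\item \textbf{Tracking the reciprocal.} Given this floor, one step lowers the mean squared error $u$ by at most a constant times $u^2$, whatever the step size. In the permitted range of step sizes, $1/u$ therefore grows at most linearly. The step size has dropped out before any iteration takes place, so there is nothing left to optimize.
\end{enumerate}
The shorter argument also improves $\Omega(1/t^2)$ to $\Omega(1/t)$. Its tools are familiar. Optimizing the step size one step at a time appears in \cite{NNvD19}, telescoping reciprocals is the textbook route to \emph{upper} bounds for gradient descent \cite{Nes04}, and our bound for \om{} is the usual randomized Kaczmarz computation \cite{SV09}. Appendix~\ref{app:related} discusses these connections.

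Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:theory} states the theorem and compares it with the original. The whole proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:extra} records a few variants that the proof does not use.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Setting.}
The dataset $S$ consists of $n$ pairs $(x_i,y_i)\in\R^d\times\R$ with $\|x_i\|^2\le\beta$, of which $n_R\ge1$ are retained. The inputs of $S$ and $S_R$ form the rows of $X$ and $X_R$. For $\lambda>0$, training returns
\begin{equation}
\label{eq:ridge}
\mathcal A(S)=\arg\min_\theta\ \sum_{(x_i,y_i)\in S}(x_i^\top\theta-y_i)^2+\lambda\|\theta\|^2 .
\end{equation}
Let $\full=\mathcal A(S)$ and $\theta_*=\mathcal A(S_R)$. Errors are measured relative to $\|\full-\theta_*\|^2$, so we assume $\full\ne\theta_*$. We write $L=\beta+\lambda$, and $\gamma_{\min}$ for the smallest nonzero eigenvalue of $\frac1nX^\top X$. No relation between $d$ and $n$ is assumed.

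\paragraph{Unlearning algorithms.}
Both methods start at $\theta_0=\full$ and iterate
\[
\theta_{t+1}=\theta_t-\eta\,g_i(\theta_t),
\]
with an independent index $i$ at each step. We write $\E_i$ for the average over one such index.
\begin{itemize}
\item[(i)] \textbf{Oracle matching (\om).} The index is uniform over $S$, and
$g_i(\theta)=(x_i^\top\theta-x_i^\top\theta_*)\,x_i$.
\item[(ii)] \textbf{Stochastic gradient descent (\sgd).} The index is uniform over $S_R$, and
$g_i(\theta)=(x_i^\top\theta-y_i)\,x_i+\mu\theta$, where $\mu=\lambda/n_R$ is one example's share of the penalty.\footnote{The appendix of \cite{GRP24} takes $\mu=\lambda$, which amounts to averaging the losses in \eqref{eq:ridge} instead of summing them. All statements and proofs below hold verbatim under that convention too. As in that appendix, the per-example losses carry a factor $\frac12$; Appendix~\ref{app:extra} treats losses without it.}
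\end{itemize}
In each case $\E_i g_i$ is affine and vanishes at $\theta_*$, so
\begin{equation}
\label{eq:mean}
\E_i\,g_i(\theta)=H(\theta-\theta_*),\qquad
H=\begin{cases}
\frac1nX^\top X&\text{for \om,}\\[2pt]
\frac1{n_R}X_R^\top X_R+\mu I&\text{for \sgd.}
\end{cases}
\end{equation}
Since $\|x_i\|^2\le\beta$ and $0<\mu\le\lambda$, both matrices satisfy $0\preceq H\preceq LI$. Throughout,
\[
e_t=\theta_t-\theta_*,\qquad u_t=\E\|e_t\|^2 .
\]

\begin{definition}[Gradient floor]
The \emph{gradient floor} of \sgd{} is $m=\min_{\theta\in\R^d}\E_i\|g_i(\theta)\|^2$.
\end{definition}
\noindent The minimum is attained: each $g_i$ is affine, so this is a linear least-squares problem. The value $m$ depends only on the retained data and the penalty.

\section{Convergence theory}
\label{sec:theory}

\paragraph{Full-batch case.}
Up to an additive constant, the two full-batch objectives equal $(\theta-\theta_*)^\top M(\theta-\theta_*)$, with $M=X^\top X$ for oracle matching and $M=X_R^\top X_R+\lambda I$ for ridge regression. Each gradient step thus multiplies the error by $I-2\eta M$. This is \cite[Theorem 1]{GRP24} together with its proof, which needs no simplification.

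\paragraph{Stochastic case.}
The separation theorem \cite[Theorem 2]{GRP24} asserts that if $0<\eta<\frac2{5L}$ and $\rank(X)>1$, then $u_t/u_0$ is $O((1-\gamma_{\min}\eta)^t)$ for \om{} and $\Omega(1/t^2)$ for \sgd. We prove it in the following form.

\begin{theorem}[Proof in Appendix~\ref{app:proof}]
\label{thm:main}
Let $0<\eta\le\frac{2}{5L}$. For every $t\ge0$:
\begin{enumerate}
\item[(a)] Oracle matching satisfies
\[
\frac{u_t}{u_0}\le(1-\gamma_{\min}\eta)^t .
\]
\item[(b)] If $m>0$, then \sgd{} satisfies
\[
\frac{u_t}{u_0}\ge\frac1{1+Kt},\qquad K=\frac{5L^2\,\|\full-\theta_*\|^2}{m}.
\]
The same bound holds for any deterministic schedule $\eta_0,\eta_1,\ldots\in[0,\frac2{5L}]$.
\item[(c)] We have $m>0$ whenever $\rank(X_R)>1$ and $\theta_*\neq0$. If $m=0$, then \sgd{} satisfies $u_t/u_0\le(1-\eta\mu)^{2t}$.
\end{enumerate}
\end{theorem}

The constant $K$ does not involve the step size, so (b) gives $\Omega(1/t)$, and in particular $\Omega(1/t^2)$, even when $\eta$ is chosen as a function of $t$.

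To see where the separation comes from, note that a step changes the expected squared error by a drift term, of order $-\eta u_t$, plus the term $\eta^2\,\E\|g_i(\theta_t)\|^2$. For \om{} the second term shrinks along with the error, and the drift absorbs it. For \sgd{} it never falls below $\eta^2m$. A useful step must then have size $O(u_t)$, and such a step gains only $O(u_t^2)$.

\paragraph{The non-degeneracy hypothesis.}
The printed condition $\rank(X)>1$ is not quite enough for the lower bound. Let $x_1,x_2,x_3$ be orthonormal in $\R^4$, let $y=(0,0,1)$, and forget the third example. Then $\rank(X)=3$, $\theta_*=0$, and $\full$ is a nonzero multiple of $x_3$. Every run of \sgd{} gives $\theta_t=(1-\eta\mu)^t\full$, which converges exponentially.

In \cite{GRP24} the rank condition serves only to show that $\sigma^2=\E_i\|g_i(\theta_*)\|^2$ is positive, by an argument that tacitly uses $\theta_*\ne0$ and the rank of the \emph{retained} inputs. Our hypothesis $m>0$ is equivalent to $\sigma^2>0$: clearly $m\le\sigma^2$, and the proof of (c) shows that $m=0$ forces $\sigma^2=0$. So we assume nothing that the original proof does not use. Moreover, by (c) the original lower bound is false when $m=0$. Theorem~\ref{thm:main} therefore proves it on every instance for which it is true.

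\section{Conclusion and Discussion}

The separation between \om{} and \sgd{} comes down to whether the per-example gradients have a common zero. For \om{} they do by construction, and the error contracts. For \sgd{} they do not, outside degenerate cases, and the reciprocal of the error grows at most linearly. Two limits of the result are worth noting.

\paragraph{Other retain-set methods.}
The lower bound concerns the last iterate of plain \sgd, with step sizes fixed before the run. It is not a barrier for all methods that see only $S_R$; full-batch gradient descent, for one, converges exponentially.

\paragraph{Inexact oracles.}
Like the original theorem, ours gives \om{} the exact predictions of $\theta_*$. The practical algorithm of \cite{GRP24} estimates them by data attribution, and the resulting error is outside our scope.

\begin{thebibliography}{ABRW09}

\bibitem[ABRW09]{ABRW09}
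A.~Agarwal, P.~L. Bartlett, P.~Ravikumar, and M.~J. Wainwright.
Information-theoretic lower bounds on the oracle complexity of convex optimization.
In \emph{NeurIPS}, 2009. Extended version: arXiv:1009.0571.

\bibitem[CV17]{CV17}
V.~Cevher and B.~C. V\~u.
On the linear convergence of the stochastic gradient method with constant step-size.
arXiv:1712.01906, 2017.

\bibitem[DCLZ19]{DCLZ19}
Z.~Ding, Y.~Chen, Q.~Li, and X.~Zhu.
Error lower bounds of constant step-size stochastic gradient descent.
arXiv:1910.08212, 2019.

\bibitem[GG23]{GG23}
G.~Garrigos and R.~M. Gower.
Handbook of convergence theorems for (stochastic) gradient methods.
arXiv:2301.11235, 2023.

\bibitem[GLQ+19]{GLQ19}
R.~M. Gower, N.~Loizou, X.~Qian, A.~Sailanbayev, E.~Shulgin, and P.~Richt\'arik.
SGD: General analysis and improved rates.
In \emph{ICML}, 2019.

\bibitem[GRP+24]{GRP24}
K.~Georgiev, R.~Rinberg, S.~M. Park, S.~Garg, A.~Ilyas, A.~M\k{a}dry, and S.~Neel.
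Attribute-to-delete: Machine unlearning via datamodel matching.
arXiv:2410.23232, 2024. Conference version in \emph{ICLR}, 2025; theorem numbers refer to the arXiv version.

\bibitem[JvW18]{JvW18}
A.~Jentzen and P.~von Wurstemberger.
Lower error bounds for the stochastic gradient descent optimization algorithm: Sharp convergence rates for slowly and fast decaying learning rates.
arXiv:1803.08600, 2018.

\bibitem[MBB18]{MBB18}
S.~Ma, R.~Bassily, and M.~Belkin.
The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning.
In \emph{ICML}, 2018.

\bibitem[Nec20]{Nec20}
I.~Necoara.
General convergence analysis of stochastic first order methods for composite optimization.
arXiv:2003.01666, 2020.

\bibitem[Nes04]{Nes04}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem[NNvD19]{NNvD19}
P.~H. Nguyen, L.~M. Nguyen, and M.~van Dijk.
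Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD.
In \emph{NeurIPS}, 2019. arXiv:1810.04723.

\bibitem[NSW16]{NSW16}
D.~Needell, N.~Srebro, and R.~Ward.
Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm.
\emph{Mathematical Programming}, 155:549--573, 2016.

\bibitem[SV09]{SV09}
T.~Strohmer and R.~Vershynin.
A randomized Kaczmarz algorithm with exponential convergence.
\emph{Journal of Fourier Analysis and Applications}, 15:262--278, 2009.

\end{thebibliography}

\appendix

\section{Related work}
\label{app:related}

\paragraph{Convergence under interpolation.}
Stochastic \om{} is a relaxed Kaczmarz iteration for the consistent system $X\theta=X\theta_*$. Exponential convergence of such iterations is well known \cite{SV09,NSW16,MBB18}, and we claim no novelty for part~(a). Georgiev et al.\ deduce it from \cite[Theorem 5.8]{GG23}. That theorem assumes strong convexity, which for $d>n$ holds only along the row span of $X$; our direct computation includes the check that the error stays in this span. That exponential convergence \emph{requires} a condition of interpolation type is studied in \cite{CV17,Nec20}.

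\paragraph{Lower bounds for SGD.}
The rate $1/t$ is the familiar one in strongly convex stochastic optimization. It appears in minimax lower bounds \cite{ABRW09}, and sharp rates for polynomially decaying steps on a quadratic problem are given in \cite{JvW18}. The separation theorem needs a bound on each given instance that is uniform in the step size.

Besides \cite{GRP24}, two works are closest to ours. Ding et al.~\cite{DCLZ19} prove a one-step lower recursion for general smooth finite sums and use it to study constant step sizes. Like \cite{GRP24}, they expand the stochastic gradient around the optimum; in their case this produces an extra term in $\sqrt{u_t}$. The gradient floor avoids the expansion. Nguyen, Nguyen, and van Dijk~\cite{NNvD19} obtain $\Omega(1/t)$ for all schedules on a specially constructed family of objectives, by finding the best step size at each iteration. Completing the square in \eqref{eq:rec} below is an instance of the same idea.

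\paragraph{Reciprocal recursions.}
The standard $O(1/t)$ analysis of gradient descent on smooth convex functions turns $a_t-a_{t+1}\ge ca_t^2$ into a telescoping inequality for $1/a_t$ \cite[Section 2.1]{Nes04}. We use this device with the inequality reversed. Our contribution is to combine it with the gradient floor to prove the theorem of \cite{GRP24}.

\section{Linear model analysis}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Expand $\|e_{t+1}\|^2=\|e_t-\eta g_i(\theta_t)\|^2$ and take expectations. Since $i$ is independent of $\theta_t$, equation~\eqref{eq:mean} gives, for both methods,
\begin{equation}
\label{eq:square}
u_{t+1}=u_t-2\eta\,\E[e_t^\top He_t]+\eta^2\,\E\|g_i(\theta_t)\|^2 .
\end{equation}

\medskip\noindent\textbf{(a) Upper bound for OM.}
Setting the gradient of the ridge objective to zero shows that $\full$ and $\theta_*$ are linear combinations of the $x_i$. Each update adds a multiple of some $x_i$. Hence $e_t$ lies in the row span of $X$, where $e_t^\top He_t\ge\gamma_{\min}\|e_t\|^2$. Also,
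\[
\E_i\|g_i(\theta_t)\|^2\le\beta\,\E_i(x_i^\top e_t)^2=\beta\,e_t^\top He_t .
\]
As $\eta\beta\le1$, equation~\eqref{eq:square} yields
$u_{t+1}\le u_t-\eta\,\E[e_t^\top He_t]\le(1-\gamma_{\min}\eta)\,u_t$, which proves (a).

\medskip\noindent\textbf{(b) Lower bound for SGD.}
By $H\preceq LI$ and the definition of $m$, equation~\eqref{eq:square} yields
\begin{equation}
\label{eq:rec}
u_t-u_{t+1}\le2\eta Lu_t-\eta^2m .
\end{equation}
The right side is at most $\frac45u_t$ because $\eta L\le\frac25$, so $u_{t+1}\ge u_t/5$ and every $u_t$ is positive. It is also at most $L^2u_t^2/m$, because $(Lu_t-\eta m)^2\ge0$. Therefore
\[
\frac1{u_{t+1}}-\frac1{u_t}=\frac{u_t-u_{t+1}}{u_t\,u_{t+1}}\le\frac{L^2u_t^2/m}{u_t^2/5}=\frac{5L^2}{m}.
\]
Summing gives $1/u_t\le1/u_0+5L^2t/m$, which is (b). Each step was treated separately, so $\eta$ may vary with $t$.

\medskip\noindent\textbf{(c) Degenerate instances.}
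Suppose $m=0$. Then all the $g_i$ vanish at a common point, and this point is $\theta_*$ by \eqref{eq:mean}, since $H$ is invertible. Thus $\mu\theta_*=(y_i-x_i^\top\theta_*)\,x_i$ for every retained $i$. Either $\theta_*=0$, or every retained $x_i$ is a multiple of $\theta_*$ and $\rank(X_R)=1$. This proves the first claim. Finally, $g_i(\theta_*)=0$ gives $e_{t+1}=\big((1-\eta\mu)I-\eta x_ix_i^\top\big)e_t$. This symmetric matrix has its eigenvalues in $[0,1-\eta\mu]$, which proves the second.
\end{proof}

\section{Additional results}
\label{app:extra}

The following remarks show that the argument does not depend on our conventions, and that its rate is sharp. For \sgd{} we assume $m>0$ and write $\sigma^2=\E_i\|g_i(\theta_*)\|^2$ as before.

\paragraph{Losses without the factor $\frac12$.}
Dropping this factor doubles the effective step, so we must allow $\eta L\le\frac45$. Parts (a) and (c) used only $\eta L\le1$. In (b), Jensen's inequality gives $u_{t+1}\ge\E\|(I-\eta H)e_t\|^2\ge u_t/25$, so the bound holds with $25$ in place of $5$.

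\paragraph{Mini-batches.}
The average of $b$ independently sampled gradients has mean \eqref{eq:mean} and second moment $\frac1b\E_i\|g_i\|^2+(1-\frac1b)\|\E_ig_i\|^2$. This lies between $\frac1b\E_i\|g_i\|^2$ and $\E_i\|g_i\|^2$. Hence (a) is unchanged, and (b) holds with $m/b$ in place of $m$.

\paragraph{A constant in terms of $\sigma^2$.}
Each $g_i$ is $L$-Lipschitz, so $\sigma^2\le2\,\E\|g_i(\theta_t)\|^2+2L^2u_t$. Inserting this in \eqref{eq:square} and using $\eta L\le\frac25$ recovers the recursion of \cite{GRP24},
\[
u_t-u_{t+1}\le\tfrac{12}5\eta Lu_t-\tfrac12\eta^2\sigma^2 .
\]
The right side is at most $\frac{24}{25}u_t$, and at most $\frac{72}{25}L^2u_t^2/\sigma^2$. Telescoping as in (b) gives $1/u_t\le1/u_0+72L^2t/\sigma^2$.

\paragraph{Sharpness over schedules.}
The standard upper bound for decreasing steps (see, e.g., \cite{GLQ19}) applies within our range. Write $g_i(\theta_t)=(x_ix_i^\top+\mu I)e_t+g_i(\theta_*)$. Then $\E_i\|g_i(\theta_t)\|^2\le2L\,e_t^\top He_t+2\sigma^2$, and \eqref{eq:square} with $H\succeq\mu I$ and $\eta_tL\le\frac12$ gives
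\[
u_{t+1}\le(1-\eta_t\mu)\,u_t+2\eta_t^2\sigma^2 .
\]
Put $k=5L/\mu$, $\eta_t=\frac{2}{\mu(t+k)}\le\frac2{5L}$, and $C=\max\{ku_0,\,8\sigma^2/\mu^2\}$. If $u_t\le C/s$ with $s=t+k$, then $u_{t+1}\le C(s-1)/s^2\le C/(s+1)$. By induction $u_t\le C/(t+k)$, so no lower bound valid for all schedules can improve on the rate $1/t$.

\end{document}
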